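\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\widehat x}

\title{Optimal Investment Stopping with Nonsmooth Utility\\ under Convex Portfolio Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan, Li, Xu and Yi classified the free boundaries of a finite horizon investment stopping problem with an option-type utility and unrestricted trading. We extend their classification to every closed convex set of portfolio weights that contains the riskless position and a portfolio with positive excess return. The interest and discount rates are positive. When the set is bounded, the value function is not concave and a third free boundary appears at low wealth. We find its first-order behavior near maturity and its exact order for long horizons. If the set is bounded or allows arbitrarily large excess returns, all free boundaries are locally $C^{1,\alpha}$ and move with nonzero speed, although the Hamiltonian need not be differentiable. For every other set, nonzero speed fails at large discount rates. For cones the boundaries are $C^\infty$. We also show that a bounded exercise interval above the strike always disappears at a finite time to maturity, which corrects the unconstrained classification.

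\bigskip
\noindent{\bf Keywords}: Parabolic variational inequality; Free boundary; Portfolio constraint; Optimal stopping; Local dual transformation.

\medskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

A manager who may liquidate a fund before a deadline must decide both how to invest and when to stop. Karatzas-Wang (2000) developed the duality theory of such problems. On a finite horizon the stopping decision is described by free boundaries of a fully nonlinear variational inequality. Jian-Li-Yi (2014) studied these boundaries for power utility.

Guan-Li-Xu-Yi (2015), our starting point, treat the option-type utility of Carpenter (2000),
\begin{equation}\label{g}
g(x)=\frac1\gamma\big[(x-b)^++K\big]^\gamma ,
\end{equation}
with unrestricted trading. Their main result \cite[Theorem 5.5]{GLXY} sorts the parameters into four cases, in which the exercise region is a half-line, a bounded interval or empty. It states that the free boundaries are monotone and $C^\infty$, and it gives their limits at maturity. Chen-Li-Yi (2019) considered an infinite horizon. Ma-Xing-Zheng (2019) obtained asymptotics and approximations of the boundary for a class of concave utilities. Each of these free boundary studies first passes to a linear equation by a global dual transformation. For uncontrolled diffusions, De Angelis (2022) describes the effect of kinks in the payoff.

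Real funds face limits on borrowing and short selling. For problems without stopping, Dai-Kou-Qian-Wan (2022) showed that portfolio bounds invalidate concavification. A nonconcave value function cannot be recovered from its dual, so the nonlinear equation has to be studied directly. The general theory of nonlinear obstacle problems does not settle the matter. For uniformly parabolic operators, Figalli-Shahgholian (2015) and Indrei-Minne (2016) prove $C^1$ regularity of the free boundary under a thickness condition, and Audrito-Kukuljan (2023) prove $C^\infty$ regularity at regular points when the operator is smooth. Our operator is degenerate, and it may be nondifferentiable or infinite.

We let the portfolio weights range over any closed convex set $\Pi$ that contains $0$ and a portfolio with positive excess return. The problem of \cite{GLXY} is the case $\Pi=\R^n$. There are three contributions.

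Firstly, we classify the exercise region for all such $\Pi$ and all horizons (Theorem \ref{thm:class}). When the part above the strike $b$ is a bounded interval, it shrinks to a point at a finite time to maturity $\tau^*$ and is empty for longer maturities. We bound $\tau^*$ explicitly. Consequently, Case III of \cite[Theorem 5.5]{GLXY} needs a restriction on the horizon (Remark \ref{rem:source}).

Secondly, a further free boundary exists below the strike if and only if $\Pi$ is bounded. We determine its order for long horizons and its first-order behavior near maturity (Theorems \ref{thm:class} and \ref{thm:short}).

Thirdly, we study regularity under the condition
\begin{equation}\tag{A}\label{A}
\Pi\text{ is bounded, or the excess return is unbounded above on }\Pi .
\end{equation}
Then every free boundary is locally $C^{1,\alpha}$ with nonzero speed, including at the collision time $\tau^*$ (Theorem \ref{thm:reg}). Condition \eqref{A} is necessary for the speed to be nonzero at all discount rates. The boundaries are $C^\infty$ for cones. For polytopes and $K\ne b$, they are $C^\infty$ outside finitely many dates (Corollary \ref{cor}).

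We borrow two classical devices. One is the auxiliary market of Cvitani\'c-Karatzas (1992), used here only for upper bounds. The other is the hodograph--Legendre method of Kinderlehrer-Nirenberg (1977). We apply it to $V-g$, where $V$ is the value function, and combine it with Kruzhkov's (1967) estimate in one space variable, which needs no smoothness of the operator.

Section 2 sets up the model and derives the HJB equation. Section 3 gives the dual bounds. Section 4 classifies the exercise region, and Section 5 proves the regularity of its boundaries. Section 6 concludes.

\section{Model Formulation}

\subsection{The manager's problem}

The market has a constant interest rate $r>0$, a constant vector $\mu\in\R^n$ of excess returns, and a constant invertible volatility matrix $\sigma$. A prime on a vector or matrix denotes transposition. If $p_t$ lists the fractions of wealth held in the risky assets, then
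\[
dX_t=X_t\big[(r+\mu'p_t)\,dt+p_t'\sigma\,dW_t\big],\qquad X_0=x>0 .
\]
A strategy is a progressively measurable $\Pi$-valued process with locally square integrable paths. Put
\[
s(p)=|\sigma'p|,\qquad \bar s=\sup_{p\in\Pi}s(p),\qquad \bar m=\sup_{p\in\Pi}\mu'p,\qquad a=|\sigma^{-1}\mu| ,
\]
so that $|\mu'p|\le a\,s(p)$. \emph{Throughout, $\Pi$ is closed and convex, $0\in\Pi$, $\bar m\in(0,\infty]$, $0<\gamma<1$, and $\beta,b,K>0$.} Condition \eqref{A} is assumed only where stated. The letter $c$ denotes positive constants that may change from place to place.

We use the time to maturity $\tau=T-t$, which covers all horizons at once. The value function is
\begin{equation}\label{V}
V(x,\tau)=\sup_{p,\ \theta\le\tau}\E\big[e^{-\beta\theta}g(X_\theta)\big].
\end{equation}
Here $\theta$ is a stopping time, and the supremum also runs over filtered probability spaces carrying the Brownian motion $W$. Set $Q=(0,\infty)^2$ and $u=V-g$. For $\tau>0$ the exercise region is
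\[
\cE(\tau)=\{x>0: u(x,\tau)=0\}.
\]
In \cite{GLXY} wealth may be absorbed at $0$. This does not change the value: stop at the latest when wealth reaches $\eps$, let $\eps\to0$, and use Fatou's lemma.

Let $\varphi$ be the concave hull of $g$. There is $\hx>b$ such that $\varphi=g$ on $[\hx,\infty)$. On $(0,\hx)$ we have $\varphi>g$, and $\varphi$ is affine with slope $k=g'(\hx)$.

Define
\begin{gather*}
\cA^pf=\tfrac12s(p)^2x^2f_{xx}+(r+\mu'p)xf_x-\beta f,\\
\cH(M,P)=\sup_{p\in\Pi}\big[\tfrac12s(p)^2M+\mu'p\,P\big],\qquad h(m)=\cH(m,1).
\end{gather*}
The convex function $\cH$ is finite and continuous on $\{M<0\}$, and on $\R^2$ if $\Pi$ is bounded. On the corresponding interval, $(-\infty,0)$ or $\R$, we have $h>0$. The maximizers are therefore nonzero, and $h$ is strictly increasing. For $m<0$ the maximizer $p[m]$ is unique and locally Lipschitz in $m$, because $\sigma'p[m]$ is the projection of $\sigma^{-1}\mu/|m|$ onto $\sigma'\Pi$. Since $h'(m)=\frac12s(p[m])^2$,
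\begin{equation}\label{C11}
h\in C^{1,1}_{\rm loc}(-\infty,0).
\end{equation}

For $x\neq b$, the instantaneous cost of waiting is $\ell(x)=-\sup_{p\in\Pi}\cA^pg(x)$. It equals $\beta g(0)$ for $x<b$. For $x>b$,
\begin{equation}\label{ell}
\ell(x)=(x-b+K)^\gamma\Big[\frac\beta\gamma-F(\omega(x))\Big],\qquad \omega(x)=\frac{x}{x-b+K},
\end{equation}
where
\[
F(\omega)=r\omega+\sup_{p\in\omega\Pi}\Big[\mu'p-\frac{1-\gamma}2s(p)^2\Big].
\]
The sets $\omega\Pi$ increase with $\omega$, so the continuous function $F$ is strictly increasing. As $x$ runs from $b$ to $\infty$, $\omega(x)$ moves monotonically from $b/K$ to $1$, strictly so unless $K=b$. The classification will be governed by
\begin{equation}\label{thresholds}
x_0=\begin{cases}b,&\Pi\text{ bounded},\\ \hx,&\Pi\text{ unbounded},\end{cases}
\qquad \beta_0=\gamma F(\omega(x_0)),\qquad \beta_\infty=\gamma F(1).
\end{equation}
If $\beta$ lies strictly between $\beta_0$ and $\beta_\infty$, we write $x_*$ for the unique zero of $\ell$ in $(x_0,\infty)$.

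\subsection{Estimates for the value function}

For compact $\Pi$ the coefficients and the payoff are Lipschitz in $x$, and we use the following standard facts (Krylov \cite[Chapter 3]{Kry}, Pham \cite{Pham}). The value does not depend on the probability space and is continuous up to $\tau=0$, where it equals $g$. It is a viscosity solution of
\begin{equation}\label{HJB}
\min\Big\{V_\tau-\sup_{p\in\Pi}\cA^pV,\ V-g\Big\}=0\quad\text{in }Q.
\end{equation}
If $\varrho\le\tau$ is a constant, or the minimum of $\tau$ and an exit time of $X$, then
\begin{equation}\label{DPP}
V(x,\tau)=\sup_{p,\theta}\E\big[e^{-\beta\theta}g(X_\theta)1_{\{\theta<\varrho\}}+e^{-\beta\varrho}V(X_\varrho,\tau-\varrho)1_{\{\theta\ge\varrho\}}\big].
\end{equation}

For general $\Pi$, let $V^N$ be the value for the compact set $\Pi_N=\{p\in\Pi:s(p)\le N\}$. If $p_t$ is replaced by $p_t1_{\{s(p_t)\le N\}}$, the wealth converges uniformly in probability as $N\to\infty$. Fatou's lemma gives $V^N\uparrow V$.

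\begin{lemma}\label{lem:est}
The function $V$ is nondecreasing in $x$ and $\tau$ and belongs to $W^{2,1}_{\infty,\rm loc}(Q)$. In particular, $V$ and $V_x$ are continuous in $Q$. With $\kappa=1+b/K$, almost everywhere in $Q$,
\begin{equation}\label{super}
xV_{xx}\ge-\kappa V_x,\qquad V_\tau\ge\cA^pV\quad\text{for all }p\in\Pi .
\end{equation}
If $\Pi$ is unbounded, then $V(\cdot,\tau)$ is concave and $V(\cdot,\tau)\ge\varphi$ for every $\tau>0$.
\end{lemma}

\begin{proof}
For a fixed strategy, $Z=X/x$ does not depend on $x$. Both monotonicity statements are then clear. For $0<\gamma_1<1$, It\^o's formula and $\mu'p\le as(p)$ give
\begin{equation}\label{mom}
\E Z_\theta^{\gamma_1}\le\exp\Big(\gamma_1\Big[r+\frac{a^2}{2(1-\gamma_1)}\Big]\tau\Big),\qquad\theta\le\tau .
\end{equation}
Since $g(x)\le g(0)+x^\gamma/\gamma$, we get $V\le c(1+x^\gamma)$ for bounded $\tau$.

We have $\omega\le\kappa$, so $x^\kappa g'(x)$ is nondecreasing. Thus $g$ is a convex function of $-x^{1-\kappa}$. The same holds for $x\mapsto g(xZ_\theta)$, and hence for $V$. Therefore $V$ is locally Lipschitz in $x$, and the first inequality in \eqref{super} holds in distributions.

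To estimate the time derivative we rescale time. Let $1<\lambda<2$ and let $(p,\theta)$ have horizon $\lambda\tau$. Write $\log Z_\theta=D+S$, where $S=\int_0^\theta p'\sigma\,dW$ and
\[
D=\int_0^\theta\big(r+\mu'p-\tfrac12s(p)^2\big)dt\le\big(r+\tfrac12a^2\big)\lambda\tau .
\]
The Brownian motion $\lambda^{-1/2}W_{\lambda t}$, the strategy $p_{\lambda t}$ and the stopping time $\theta/\lambda$ are admissible for the horizon $\tau$. Their gross return $\widetilde Z$ satisfies $\log\widetilde Z=\lambda^{-1}D+\lambda^{-1/2}S$. Hence
\begin{align*}
\log Z_\theta-\log\widetilde Z&=(1-\lambda^{-1/2})\log Z_\theta+(\lambda^{-1/2}-\lambda^{-1})D\\
&\le(\lambda-1)\big[\log^+Z_\theta+(r+\tfrac12a^2)\tau\big].
\end{align*}
Using $0\le xg'(x)\le\kappa x^\gamma$ and $e^{-\beta\theta}\le e^{-\beta\theta/\lambda}$, we obtain
\[
V(x,\lambda\tau)-V(x,\tau)\le(\lambda-1)\kappa x^\gamma\sup_{p,\theta}\E\Big[Z_\theta^\gamma\big(\log^+Z_\theta+(r+\tfrac12a^2)\tau\big)\Big].
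\]
By \eqref{mom} with $\gamma_1>\gamma$, $V$ is locally Lipschitz in $\tau$ on $Q$.

For a constant $p\in\Pi_N$, \eqref{DPP} gives $V^N(x,\tau+\eps)\ge e^{-\beta\eps}\E V^N(xZ_\eps,\tau)$, with $Z_\eps$ lognormal. Integrate against a nonnegative test function and differentiate at $\eps=0$. This yields $V^N_\tau\ge\cA^pV^N$ in distributions, and the inequality passes to the limit $V$. Any fixed $p\ne0$ now bounds $V_{xx}$ locally from above, so $V\in W^{2,1}_{\infty,\rm loc}(Q)$. Using a countable dense set of $p$ gives \eqref{super}.

An unbounded $\Pi$ contains a ray $\{\lambda p:\lambda\ge0\}$ with $p\neq0$. Divide $V_\tau\ge\cA^{\lambda p}V$ by $\lambda^2$ and let $\lambda\to\infty$ to get $V_{xx}\le0$. Thus $V(\cdot,\tau)$ is a concave majorant of $g$.
\end{proof}

\subsection{The HJB equation}

The first inequality in \eqref{super} bounds the relative risk aversion of $V$. This removes the degeneracy of \eqref{HJB}, even where $V_x$ vanishes.

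\begin{lemma}\label{lem:HJB}
Assume \eqref{A}. Then $V_\tau=\sup_{p\in\Pi}\cA^pV$ a.e.\ in $\{u>0\}$. For each compact $Q_1\subset Q$ there is a compact $\Pi^\circ\subset\Pi\setminus\{0\}$ such that
\[
\sup_{p\in\Pi}\cA^pV=\max_{p\in\Pi^\circ}\cA^pV\quad\text{a.e.\ in }Q_1 .
\]
If $\bar m=\infty$, then also $V_{xx}\le-c<0$ a.e.\ in $Q_1$.
\end{lemma}

\begin{proof}
Put $M=x^2V_{xx}$ and $P=xV_x$, so $P\ge0$ and $M\ge-\kappa P$. Scaling down a portfolio with positive excess return, choose $p_1\in\Pi$ with $\eta:=\mu'p_1-\kappa s(p_1)^2/2>0$. Let $\eps=\min\{s(p_1),\eta/a\}$. If $s(p)<\eps$, then
\[
\cA^{p_1}V-\cA^pV=\tfrac12\big(s(p_1)^2-s(p)^2\big)M+(\mu'p_1-\mu'p)P\ge(\eta-a\eps)P\ge0 .
\]
So these $p$ may be discarded. This gives $\Pi^\circ$ when $\Pi$ is bounded.

Let $\bar m=\infty$. Since $V(\cdot,\tau)$ is concave and tends to infinity, $V_x>0$. Hence $0<c_1\le P\le c_2$ on $Q_1$, and $\cH(M,P)\le c_3$ there by \eqref{super}. Choose $p_2\in\Pi$ with $c_1\mu'p_2\ge c_3+1$. Then $M\le-c_4:=-2/s(p_2)^2$. Any $p$ with $s(p)>2ac_2/c_4$ does worse than $p=0$, and so may also be discarded.

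It remains to prove $V_\tau\le\sup_p\cA^pV$ in $\{u>0\}$. At almost every point, a $W^{2,1}_\infty$ function has a parabolic second-order expansion. At such a point there is a $C^{2,1}$ function $f$ with the same derivatives that touches $V$ strictly from above \cite[Chapter V]{FS}. By Dini's theorem, $V^N\to V$ locally uniformly. Thus $V^N-f$ has local maxima converging to the given point, and $V^N>g$ at them for large $N$. Apply the subsolution property of $V^N$, enlarge $\Pi_N$ to $\Pi$, and let $N\to\infty$. The limit is justified because $\cH$ is continuous at $(M,P)$: either $\Pi$ is bounded or $M<0$.
\end{proof}

The following comparison principle does not need \eqref{A}.

\begin{lemma}\label{lem:comp}
Let $I\subset(0,\infty)$ be a compact interval, and let $f\in C^2(I)$ satisfy $f\ge g$ and $\sup_{p\in\Pi}\cA^pf\le0$. If $V(\cdot,\tau)\le f$ at the endpoints of $I$, then $V(\cdot,\tau)\le f$ on $I$.
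\end{lemma}

\begin{proof}
By monotonicity, $V^N\le f$ on $\partial I\times[0,\tau]$. Also $V^N(\cdot,0)=g\le f$. Use \eqref{DPP} for $V^N$ with the exit time from the interior of $I$, and apply It\^o's formula to $f$. This gives $V^N(\cdot,\tau)\le f$. Let $N\to\infty$.
\end{proof}

\section{Dual Problem}

With $q=\gamma/(\gamma-1)<0$, the dual payoff is
\[
\psi(y)=\sup_{x>0}[g(x)-xy]=\begin{cases}\frac{1-\gamma}\gamma y^q+(K-b)y,&0<y\le k,\\ g(0),&y\ge k.\end{cases}
\]
It is positive and nonincreasing, and $\varphi(x)=\inf_{y>0}[\psi(y)+xy]$. For $x\ge\hx$ the infimum is attained at $y=g'(x)$.

We choose an unconstrained auxiliary market with the same threshold $\beta_\infty$. Let $p_*=p[\gamma-1]\ne0$ be the maximizer in $F(1)$, and put
\[
\vartheta=(1-\gamma)\sigma'p_*,\qquad R=r+(\mu-\sigma\vartheta)'p_* .
\]
The first-order condition for $p_*$ and direct substitution give
\begin{equation}\label{foc}
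r+(\mu-\sigma\vartheta)'p\le R\quad(p\in\Pi),\qquad \beta_\infty=\gamma\Big[R+\frac{|\vartheta|^2}{2(1-\gamma)}\Big].
\end{equation}
In particular $R\ge r>0$. Let $dY_t=Y_t[(\beta-R)dt-\vartheta'dW_t]$ with $Y_0=y$.

\begin{lemma}\label{lem:dual}
For all $x,y,\tau>0$,
\begin{equation}\label{weak}
V(x,\tau)\le\sup_{\theta\le\tau}\E\big[e^{-\beta\theta}\psi(Y_\theta)\big]+xy .
\end{equation}
Moreover, $V(x,0+)=g(x)$ if $\Pi$ is bounded, and $V(x,0+)=\varphi(x)$ otherwise.
\end{lemma}

\begin{proof}
By \eqref{foc}, $e^{-\beta t}X_tY_t$ is a nonnegative local supermartingale. So \eqref{weak} follows from $g(X)\le\psi(Y)+XY$. As $\tau\to0$, dominated convergence gives $\E\sup_{t\le\tau}\psi(Y_t)\to\psi(y)$. Minimizing over $y$ yields $V(x,0+)\le\varphi(x)$. For unbounded $\Pi$ the reverse inequality is in Lemma \ref{lem:est}. For bounded $\Pi$, $V$ is continuous up to $\tau=0$.
\end{proof}

For $\Pi=\R^n$ the terminal limit is \cite[Lemma 2.1]{GLXY}.

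\begin{lemma}\label{lem:far}
Suppose that $\beta>\beta_\infty$, or that $\beta=\beta_\infty$ and $K>b$. Then there is $\bar x$ such that $[\bar x,\infty)\subset\cE(\tau)$ for all $\tau>0$.
\end{lemma}

\begin{proof}
Let $\cL w=\frac12|\vartheta|^2y^2w''+(\beta-R)yw'-\beta w$. Then $\cL y^j=\Lambda(j)y^j$ for a convex quadratic $\Lambda$, and by \eqref{foc},
\[
\Lambda(0)=-\beta,\qquad\Lambda(1)=-R,\qquad\Lambda(q)=\frac{\beta_\infty-\beta}{1-\gamma}.
\]
Its roots satisfy $q_-\le q$ and $q_+>1$, with $q_-=q$ exactly when $\beta=\beta_\infty$. For $y<k$,
\[
\cL\psi=\frac{\beta_\infty-\beta}\gamma\,y^q-R(K-b)y .
\]
Under either hypothesis, $\cL\psi\le0$ on some interval $(0,\eps_0]$ with $\eps_0<k$.

For $\eps<\eps_0$, let $w$ be the $C^1$ function equal to $\psi$ on $(0,\eps]$ and to $A_-y^{q_-}+A_+y^{q_+}$ on $[\eps,\infty)$. The matching conditions are
\begin{align*}
(q_+-q_-)A_-\eps^{q_-}&=q_+\psi(\eps)-\eps\psi'(\eps),\\
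(q_+-q_-)A_+\eps^{q_+}&=\tfrac{1-\gamma}\gamma(q-q_-)\eps^q+(K-b)(1-q_-)\eps .
\end{align*}
Thus $A_->0$, and under either hypothesis $A_+\to\infty$ as $\eps\to0$. Fix $\eps$ so small that $w\ge\psi(\eps_0)\ge\psi$ on $[\eps_0,\infty)$.

On $[\eps,\eps_0]$ we have $\cL(w-\psi)\ge0$, with zero Cauchy data at $\eps$. Since $\cL=\frac12|\vartheta|^2(y\partial_y-q_+)(y\partial_y-q_-)$, two integrations give $w\ge\psi$ there as well.

So $w\ge\psi>0$ everywhere and $\cL w\le0$ for $y\ne\eps$. Hence $e^{-\beta t}w(Y_t)$ is a supermartingale, and \eqref{weak} gives $V(x,\tau)\le w(y)+xy$. For large $x$ we have $g'(x)\le\eps$, and the choice $y=g'(x)$ gives $V(x,\tau)\le g(x)$.
\end{proof}

\section{The exercise region and the free boundaries of \eqref{HJB}}

The sets $\cE(\tau)$ are closed in $(0,\infty)$ and decrease with $\tau$. Write
\[
\cE_-(\tau)=\cE(\tau)\cap(0,b),\qquad\cE_+(\tau)=\cE(\tau)\cap(b,\infty).
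\]

\begin{lemma}\label{lem:loc}
Let $\tau>0$. Then $b\notin\cE(\tau)$, and $\cE_+(\tau)$ is a closed, possibly empty, interval on which $\ell>0$. If $\Pi$ is unbounded, then $\cE(\tau)\subset[\hx,\infty)$. If $\bar m=\infty$, then $\hx\notin\cE(\tau)$.
\end{lemma}

\begin{proof}
A $C^1$ majorant of $g$ cannot touch it at the convex kink $b$. For unbounded $\Pi$ we have $V\ge\varphi>g$ on $(0,\hx)$. If $\bar m=\infty$, then $V(\cdot,\tau)$ is strictly concave by Lemma \ref{lem:HJB}. Contact at $\hx$ would then force $V_x(\hx,\tau)=k$ and $V<\varphi$ on $(0,\hx)$, which is impossible.

For $x>b$, the portfolio $p(x)=p[(\gamma-1)\omega(x)]$ maximizes $\cA^pg(x)$. It is continuous and nonzero. By \eqref{super},
\begin{equation}\label{lin}
u_\tau-\cA^{p(x)}u\ge-\ell(x)\quad\text{a.e.\ in }\{x>b\}.
\end{equation}
Suppose that $x_1\in\cE_+(\tau)$ and $\ell(x_1)\le0$. By \eqref{ell}, the interior $I$ of $\{x>b:\ell\le0\}$ is a nonempty interval whose closure contains $x_1$. On $I$, $u$ is a nonnegative supersolution of a locally uniformly parabolic linear equation, and $u=u_x=0$ at $(x_1,\tau)$. The strong maximum principle and Hopf's lemma give $u=0$ on $I\times(0,\tau]$. Then \eqref{lin} forces $\ell\equiv0$ on $I$. By \eqref{ell}, this happens only if $K=b$ and $I=(b,\infty)$. But then $u(b,\tau)=0$, a contradiction.

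Finally, \eqref{ell} shows that $\ell>0$ between any two points of $\cE_+(\tau)$. Lemma \ref{lem:comp} with $f=g$ shows that $u(\cdot,\tau)=0$ between them.
\end{proof}

\begin{lemma}\label{lem:bar}
Let $I$ be a compact interval in $[b,\infty)$ on which $\ell>0$, using the right limit at $b$. If $\Pi$ is bounded, $I$ may instead be any compact interval in $(0,b]$. There is $\eps_I>0$ such that, whenever $\eta>0$ and $[x_1-\eta,x_1+\eta]\subset I$,
\[
u(x_1\pm\eta,\tau)\le\eps_I\eta^2\quad\Longrightarrow\quad x_1\in\cE(\tau).
\]
\end{lemma}

\begin{proof}
As $\eps\to0$, the function $f=g+\eps(x-x_1)^2$ tends to $g$ in $C^2(I)$, uniformly in $x_1\in I$. Either $g''<0$ on $I$ or $\Pi$ is bounded, so $\cH$ is continuous at the relevant arguments. Hence $\sup_p\cA^pf\le0$ for small $\eps$. Apply Lemma \ref{lem:comp} on $[x_1-\eta,x_1+\eta]$.
\end{proof}

\begin{lemma}\label{lem:growth}
Put $\nu=(\beta_\infty-\beta)^+/\gamma$. We have
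\begin{equation}\label{lower}
V(x,\tau)\ge\frac1\gamma\big(\min\{1,K/b\}\,x\big)^\gamma e^{(\beta_\infty-\beta)\tau}.
\end{equation}
If $\Pi$ is bounded, there is $c>0$ such that $V(x,\tau)=g(0)$ whenever $x\le ce^{-\nu\tau}$.
\end{lemma}

\begin{proof}
For \eqref{lower}, take $p\equiv p_*$ and $\theta=\tau$, and use $(x-b)^++K\ge\min\{1,K/b\}x$.

Let $\Pi$ be bounded. Choose a smooth $\chi\ge0$ with $\chi(\xi)=0$ for $\xi\le1$ and $\chi(\xi)=\xi^\gamma$ for $\xi\ge2$. Set $f(x,\tau)=g(0)+\eps\chi(\xi)$, where $\xi=\lambda e^{\nu\tau}x$. Then
\[
f_\tau-\cA^pf=\beta g(0)+\eps\big[\nu\xi\chi'(\xi)-(\cA^p\chi)(\xi)\big].
\]
The bracket vanishes for $\xi\le1$. For $\xi\ge2$ it is at least $(\nu\gamma-\beta_\infty+\beta)\xi^\gamma\ge0$. On $[1,2]$ it is bounded uniformly in $p$. So $f_\tau\ge\cA^pf$ for a small $\eps>0$ that is independent of $\lambda$ and $p$.

Now take $\lambda\ge2/b$ with $\eps\lambda^\gamma\ge1/\gamma$, so that $f\ge g$. For every strategy, $e^{-\beta t}f(X_t,\tau-t)$ is a nonnegative local supermartingale. Therefore $V\le f$, and we may take $c=1/\lambda$.
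\end{proof}

\begin{theorem}\label{thm:class}
Under the standing assumptions, $\cE(\tau)=\cE_-(\tau)\cup\cE_+(\tau)$ has the following form.

If $\Pi$ is unbounded, then $\cE_-(\tau)=\emptyset$. If $\Pi$ is bounded, then $\cE_-(\tau)=(0,L(\tau)]$, where $L(\tau)<b=L(0+)$ and
\begin{equation}\label{Lrate}
c\,e^{-\nu\tau}\le L(\tau)\le\max\{K,b\}\,e^{-\nu\tau},\qquad\tau>0 .
\end{equation}
The upper part is classified by the thresholds \eqref{thresholds}.

\medskip\noindent{\bf Case I: $\beta\ge\max\{\beta_0,\beta_\infty\}$ and $\beta>\min\{\beta_0,\beta_\infty\}$.}
\[
\cE_+(\tau)=[G(\tau),\infty),\qquad G(0+)=x_0,\qquad\sup_\tau G(\tau)<\infty .
\]
{\bf Case II: $\beta_\infty<\beta<\beta_0$.}
\[
\cE_+(\tau)=[G(\tau),\infty),\qquad G(0+)=x_*,\qquad\sup_\tau G(\tau)<\infty .
\]
{\bf Case III: $\beta_0<\beta<\beta_\infty$.} There is $\tau^*$ with
\begin{equation}\label{taustar}
0<\tau^*\le\frac{\gamma}{\beta_\infty-\beta}\log\frac{x_0-b+K}{x_0}
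\end{equation}
such that $\cE_+(\tau)=[G(\tau),H(\tau)]$ for $\tau\le\tau^*$ and $\cE_+(\tau)=\emptyset$ for $\tau>\tau^*$. Moreover,
\[
G(0+)=x_0,\qquad H(0+)=x_*,\qquad G(\tau^*)=H(\tau^*).
\]
{\bf Case IV: $\beta\le\min\{\beta_0,\beta_\infty\}$.} Here $\cE_+(\tau)=\emptyset$ for all $\tau>0$.

\medskip\noindent All boundaries are continuous on their domains. The boundary $G$ is nondecreasing in $\tau$, while $L$ and $H$ are nonincreasing.
\end{theorem}

\begin{proof}
For unbounded $\Pi$, $\cE_-(\tau)$ is empty by Lemma \ref{lem:loc}. Let $\Pi$ be bounded. Since $V$ increases in $x$ and $g$ is constant on $(0,b]$, Lemmas \ref{lem:loc} and \ref{lem:growth} give $\cE_-(\tau)=(0,L(\tau)]$ with $ce^{-\nu\tau}\le L(\tau)<b$. When $\nu>0$, evaluating \eqref{lower} at $L(\tau)$ gives the upper bound in \eqref{Lrate}. Lemmas \ref{lem:dual} and \ref{lem:bar} give $L(0+)=b$.

Let $J=\{x>x_0:\ell(x)>0\}$. By \eqref{ell}, in the four cases $J$ equals
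\[
(x_0,\infty),\qquad(x_*,\infty),\qquad(x_0,x_*),\qquad\emptyset ,
\]
respectively. By Lemma \ref{lem:loc}, $\cE_+(\tau)$ is a closed interval in $\overline J$. Since $u(x,0+)=0$ for $x>x_0$, Lemma \ref{lem:bar} shows that each point of $J$ lies in $\cE_+(\tau)$ for small $\tau$. This proves Case IV and identifies the limits at $\tau=0$.

In Case I, the equality $\beta=\beta_\infty$ implies $\beta_0<\beta_\infty$, that is, $K>b$. So Lemma \ref{lem:far} applies in Cases I and II. It shows that $\cE_+(\tau)$ is a half-line and that $G$ is bounded.

In Case III we have $K>b$, and $\omega$ is increasing. If $x\in\cE_+(\tau)$, then \eqref{lower} gives
\[
e^{(\beta_\infty-\beta)\tau}\le\omega(x)^{-\gamma}\le\omega(x_0)^{-\gamma}.
\]
Hence $\tau^*=\sup\{\tau:\cE_+(\tau)\ne\emptyset\}$ satisfies \eqref{taustar}.

The boundaries are monotone because the sets $\cE(\tau)$ decrease. Continuity of $u$ gives $\cE(\tau_0)=\bigcap_{\tau<\tau_0}\cE(\tau)$. This proves left continuity and, by compactness, $\cE_+(\tau^*)\ne\emptyset$. By Lemma \ref{lem:bar}, an interior point of $\cE(\tau_0)$ remains in $\cE(\tau)$ for $\tau$ slightly larger than $\tau_0$. So $\cE_+(\tau^*)$ is a single point, and the boundaries are right continuous wherever their interval has interior. If $G(\tau_0)=H(\tau_0)$ for some $\tau_0<\tau^*$, both are constant on $[\tau_0,\tau^*]$, and right continuity again holds.
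\end{proof}

\begin{remark}\label{rem:source}
For $\Pi=\R^n$ we have $\beta_\infty=r\gamma+\frac{a^2\gamma}{2(1-\gamma)}$, and $\ell(\hx)$ is the quantity $\Psi(k)$ of \cite{GLXY}. Theorem \ref{thm:class} recovers the classification of that preprint with two corrections. In Case III, it asserts boundaries $G\le H$ on the whole time interval for every $T$. They exist only where $T-t\le\tau^*$. It also places the parameters $K=b$, $\beta=\beta_\infty$ in Case I, whereas the exercise region is then empty.
\end{remark}

For bounded $\Pi$ the limits at the strike can be sharpened. The rate is the one found for the American put by Barles-Burdeau-Romano-Samsoen (1995). Here the relevant volatility is the largest one allowed.

\begin{theorem}\label{thm:short}
Let $\Pi$ be bounded. As $\tau\to0$,
\[
b-L(\tau)\sim b\,\bar s\sqrt{\tau\log(1/\tau)} .
\]
If $\beta>\beta_0$, then also $G(\tau)-b\sim b\,\bar s\sqrt{\tau\log(1/\tau)}$.
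\end{theorem}

\begin{proof}
Put $d=\bar s\sqrt{\tau\log(1/\tau)}$ and fix $\eps\in(0,1)$. We first treat $G$. Since $\beta>\beta_0$, we have $\ell>0$ on some interval $I=[b,b_1]$ with $b_1>b$. As $g$ is Lipschitz and $\Pi$ is bounded, $u\le c\sqrt\tau$ on $I$ for $\tau\le1$.

Let $x=be^z$ with $(1+\eps)d\le z\le4d$, and let $\varrho$ be the minimum of $\tau$ and the exit time from $(b,b_1)$. Use \eqref{DPP}, the inequality $\cA^pg\le0$ on $I$, and the exponential martingale inequality. For small $\tau$ they give
\[
u(x,\tau)\le c\sqrt\tau\,\sup_p\mathbb P(\varrho<\tau)\le c\sqrt\tau\exp\Big(-\frac{(z-c\tau)^2}{2\bar s^2\tau}\Big)\le c\,\tau^{(1+(1+\eps)^2)/2}=o(\tau).
\]
Since $\sqrt\tau=o(d)$, Lemma \ref{lem:bar} with $\eta=\sqrt\tau$ shows that $be^{(1+2\eps)d}\in\cE(\tau)$ for small $\tau$.

Next let $x=be^{(1-\eps)d}$. Let $g_1$ equal $g$ on $[b,\infty)$, and extend it to $(0,b)$ by its second-order Taylor polynomial at $b+$. Then $g_1\in C^2$ and $(g-g_1)(\xi)\ge c(b-\xi)^+$. Take $\theta=\tau$ and a constant $p$ with $s(p)=\bar s$. It\^o's formula for $g_1$ gives
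\[
u(x,\tau)\ge c_1\sqrt\tau\;\mathbb P\big(\log(X_\tau/b)\le-\sqrt\tau\big)-c_2\tau .
\]
The variable $\log(X_\tau/b)$ is Gaussian with mean $(1-\eps)d+O(\tau)$ and variance $\bar s^2\tau$. The probability is therefore $\tau^{(1-\eps)^2/2+o(1)}$, so $u(x,\tau)>0$ for small $\tau$. Since $\cE_+(\tau)$ is an interval,
\[
(1-\eps)d<\log(G(\tau)/b)\le(1+2\eps)d .
\]

For $L$, repeat both steps with $I=[b/2,b]$, $x=be^{-z}$ and $g_1\equiv g(0)$. In this case $(g-g_1)(\xi)\ge c\min\{(\xi-b)^+,1\}$.
\end{proof}

\section{The local dual transformation and the regularity of the free boundaries}

We assume \eqref{A} in this section, except in Remark \ref{rem:A}. We use two facts about $W^{2,1}_\infty$ solutions of
\begin{equation}\label{linear}
w_\tau=Aw_{yy}+Bw_y+Cw
\end{equation}
in a rectangle $(y_1,y_2)\times(\tau_1,\tau_2]$, where the coefficients are bounded and measurable and $A\ge c>0$. The constants and exponents in them depend only on the coefficient bounds and on the sets involved.
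\begin{itemize}
\item[(P1)] On compact subsets of the rectangle, which may meet its top, $w$ and $w_y$ have H\"older norms at most $c\sup|w|$. See Kruzhkov \cite{Kru} and Lieberman \cite[Chapters XI--XII]{Lie}. The reason is that, in one space variable, $w_y$ solves an equation in divergence form.
\item[(P2)] If $w\ge0$ and $w(\cdot,\tau_1)\ge1$ on a given subinterval, then $w(y,\tau_2)\ge c\min\{y-y_1,y_2-y\}$. This is the quantitative form of the strong maximum principle and Hopf's lemma; see \cite[Chapters II and VII]{Lie}.
\end{itemize}

Let $\Gamma$ be one of $L,G,H$. Fix $\tau_0$ in its domain, with $\tau_0=\tau^*$ allowed, and put $x_1=\Gamma(\tau_0)$. We write the argument for $L$ and $H$, where the continuation region lies to the right. For $G$ one works to the left of the boundary and takes $y\le0$ below; nothing else changes.

Let $I_0$ be the intersection of $(\tau_0-\delta,\tau_0+\delta)$ with the domain of $\Gamma$, and let
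\[
D=\{(x,\tau):\tau\in I_0,\ \Gamma(\tau)<x<x_1+\eta\}.
\]
Choose $\eta$, and then $\delta$, small. By Section 4, we may assume that $u>0$ in $D$ and $|\Gamma-x_1|<\eta/2$ on $I_0$, and that $g$ is smooth and $\ell\ge\ell(x_1)/2>0$ on $[x_1-\eta,x_1+\eta]$. Let $\Pi^\circ$ be given by Lemma \ref{lem:HJB} for a fixed neighborhood of $(x_1,\tau_0)$.

\begin{lemma}\label{lem:Leg}
For sufficiently small $\eta,\delta,y_0>0$, the function
\[
\Phi(y,\tau)=\max_{\Gamma(\tau)\le x\le x_1+\eta}\big[xy-u(x,\tau)\big]
\]
belongs to $W^{2,1}_\infty((0,y_0)\times I_0)$. Its derivative $\Phi_{yy}$ lies between two positive constants, $\Phi_\tau\le0$, and
\begin{equation}\label{Phi}
\Phi_\tau=\cG(y,\Phi,\Phi_y,\Phi_{yy})\ \text{ a.e.},\qquad\Phi(0,\tau)=0,\qquad\Phi_y(0,\tau)=\Gamma(\tau).
\end{equation}
Here
\begin{gather*}
\cG(y,z,x,\zeta)=-\cH(M,P)-rP+\beta\big(g(x)+xy-z\big),\\
M=x^2\big(g''(x)+1/\zeta\big),\qquad P=x\big(g'(x)+y\big).
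\end{gather*}
The equation also holds with the function $\cG^\circ$ obtained by replacing $\Pi$ with $\Pi^\circ$ in $\cH$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:HJB}, almost everywhere in $D$,
\[
0\le u_\tau=\max_{p\in\Pi^\circ}(\cA^pu+\cA^pg)\le\max_{p\in\Pi^\circ}\tfrac12s(p)^2x^2u_{xx}+c|u_x|-\ell .
\]
The function $u_x$ is continuous and vanishes on $\Gamma$. After shrinking $D$, we obtain $0<c_1\le u_{xx}\le c_2$ there. By continuity of $u_x$, these bounds hold on every time slice.

Thus $x\mapsto u_x(x,\tau)$ is a bi-Lipschitz map of each slice onto an interval that contains $(0,c_1\eta/2)$. Take $y_0<c_1\eta/2$. For $0<y\le y_0$, the maximizer $x$ is interior, solves $u_x(x,\tau)=y$, and depends continuously on $(y,\tau)$. Using it as a competitor at nearby times shows that $\Phi$ inherits the Lipschitz bound of $u$ in $\tau$. It also shows that $\Phi_\tau=-u_\tau$ wherever both derivatives exist. On each slice,
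\[
\Phi_y=x,\qquad u=xy-\Phi,\qquad\Phi_{yy}=1/u_{xx}\ \text{ a.e.}
\]
By Fubini's theorem, the change of variables and its inverse preserve null sets. Substitution into Lemma \ref{lem:HJB} gives both forms of the equation. At $y=0$ the maximizer is $\Gamma(\tau)$, which gives the boundary values.
\end{proof}

The free boundary has become the fixed line $y=0$, and the Dirichlet problem in \eqref{Phi} is invariant under time translations.

\begin{lemma}\label{lem:Phi}
After a further reduction of $\delta$ and $y_0$, the derivatives $\Phi_\tau$, $\Phi_{y\tau}$ and $\Phi_{yy}$ are H\"older continuous on $[0,y_0]\times I_0$, and $\Gamma'=\Phi_{y\tau}(0,\cdot)$. If $\Gamma'(\tau_0)=0$, then $\Gamma'=0$ on a left neighborhood of $\tau_0$.
\end{lemma}

\begin{proof}
On the range of arguments in Lemma \ref{lem:Leg}, $\cG^\circ$ is Lipschitz. Its difference quotients in $\zeta$ lie between two positive constants, because $\Pi^\circ$ is compact and omits $0$. Hence
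\[
w^\eps(y,\tau)=\frac{\Phi(y,\tau)-\Phi(y,\tau-\eps)}\eps
\]
solves an equation of the form \eqref{linear}, with coefficient bounds independent of $\eps$. The functions $w^\eps$ are uniformly bounded, nonpositive, and zero at $y=0$.

Extend $w^\eps$ and $B$ oddly across $y=0$, and extend $A$ and $C$ evenly. The extended $w^\eps$ is still a $W^{2,1}_\infty$ solution. By (P1), $w^\eps$ and $w^\eps_y$ are uniformly H\"older continuous up to $y=0$ on a smaller rectangle. Letting $\eps\to0$ proves the claims about $\Phi_\tau$, $\Phi_{y\tau}$ and $\Gamma'$.

Comparing the equation with $\cG^\circ$ at two points bounds the increment of $\Phi_{yy}$ by a constant times the increments of $y,\Phi,\Phi_y,\Phi_\tau$. So $\Phi_{yy}$ is H\"older continuous as well.

Suppose that $\Phi_\tau<0$ at some point with $\tau<\tau_0$. Then $-w^\eps\ge c$ on a fixed horizontal segment through that point, for all small $\eps$. By (P2), $-w^\eps_y(0,\tau_0)\ge c_1>0$ uniformly in $\eps$, so $\Gamma'(\tau_0)\ne0$. Therefore $\Gamma'(\tau_0)=0$ implies $\Phi_\tau\equiv0$ for $\tau<\tau_0$ in the rectangle, and then $\Gamma'=0$ there.
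\end{proof}

For $x>b$, put
\[
\rho(x)=\frac{\beta}{\gamma\,\omega(x)}-r .
\]

\begin{theorem}\label{thm:reg}
Assume \eqref{A}. Each free boundary in Theorem \ref{thm:class} has a locally H\"older continuous derivative on its whole domain, and
\[
L'(\tau)<0,\qquad G'(\tau)>0,\qquad H'(\tau)<0 .
\]
In Case III this includes the left derivatives at $\tau^*$, so $G$ and $H$ meet at a corner. Moreover:
\begin{itemize}
\item[\rm(a)] Let $\Gamma\in\{G,H\}$. If $\rho(\Gamma(\tau_0))<\bar m$, then $\Gamma$ is $C^{2,\alpha}$ near $\tau_0$ for every $\alpha<1/2$. When $\bar m=\infty$, this applies at every $\tau_0$.
\item[\rm(b)] Let $\Gamma\in\{G,H\}$, and let $m_0$ be the unique solution of $h(m_0)=\rho(\Gamma(\tau_0))$. If $h$ is $C^\infty$ near $m_0$, then $\Gamma$ is $C^\infty$ near $\tau_0$.
\item[\rm(c)] If $\Pi$ is a polytope, then $L\in C^\infty(0,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
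Lemma \ref{lem:Phi} gives the H\"older continuity of $\Gamma'$. It also shows that the zero set of $\Gamma'$, which is closed, contains a left neighborhood of each of its points. So if $\Gamma'(\tau_0)=0$, then $\Gamma$ is constant on $(0,\tau_0]$, and $\Gamma(0+)\in\cE(\tau_0)$. But $\Gamma(0+)$ is $b$, $x_*$, or $\hx$, and the last possibility is needed only when $\bar m=\infty$. Lemma \ref{lem:loc} excludes all three. The signs now follow from monotonicity.

Let $\Gamma\in\{G,H\}$. By Lemma \ref{lem:Phi}, $M$ and $P$ are continuous up to $y=0$. The function $\cH$ is continuous at these values, since $\Pi$ is bounded or $M\le-c$. Evaluate \eqref{Phi} at $(0,\tau_0)$, where $\Phi=\Phi_\tau=0$ and $P=x_1g'(x_1)>0$. As $\cH(M,P)=Ph(M/P)$, we obtain
\[
h(M/P)=\frac{\beta g(x_1)}{x_1g'(x_1)}-r=\rho(x_1).
\]
So $m_0$ exists and equals $M/P$. Near the arguments corresponding to $(0,\tau_0)$, the function $\cG$ is as regular as $h$ is near $m_0$. If $h$ is $C^1$ there, then $\cG_\zeta=h'(M/P)x^2/\zeta^2>0$.

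(a) Since $h(0)=\bar m$, the hypothesis gives $m_0<0$. By \eqref{C11}, $\cG$ is locally $C^{1,1}$. Linearize the equation for $w^\eps$ with $\cG$ in place of $\cG^\circ$. The coefficients are then uniformly H\"older continuous. The boundary Schauder estimate gives $\Phi_\tau\in C^{2+\alpha_1,1+\alpha_1/2}$ up to $y=0$, for some $\alpha_1>0$.

Thus $\Phi_\tau$ solves an equation \eqref{linear} with zero boundary data, whose coefficients are continuous, and Lipschitz in $\tau$. Its difference quotients in $\tau$ are uniformly bounded and solve the same equation with uniformly bounded right-hand sides. The boundary $W^{2,1}_j$ estimate gives $\Phi_{\tau\tau}\in W^{2,1}_j$ locally, for every $j<\infty$. By parabolic Sobolev embedding, $\Gamma''=\Phi_{y\tau\tau}(0,\cdot)$ is $C^\alpha$ for every $\alpha<1/2$.

(b) Now $\cG$ is smooth, and \eqref{Phi} can be solved as $\Phi_{yy}=\Xi(y,\Phi,\Phi_y,\Phi_\tau)$ with $\Xi$ smooth. Suppose that $\Phi$ lies in the parabolic H\"older class of order $j+\alpha_1$ up to $y=0$, where $j\ge2$. The Schauder estimate for $w^\eps$ puts $\Phi_\tau$ in the same class. The formula for $\Phi_{yy}$ then puts $\Phi$ in the class of order $j+1+\alpha_1$. Lemma \ref{lem:Phi} starts the induction. Hence $\Phi$, and with it $\Gamma=\Phi_y(0,\cdot)$, is $C^\infty$.

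(c) For $\Gamma=L$ we have $M=x^2/\zeta\ge c$, while $P=xy\ge0$ is small. The function $\frac12s(p)^2M+\mu'pP$ is convex in $p$, so its maximum is attained at a vertex. Among the vertices with $s(p)=\bar s$, choose one with the largest $\mu'p$. There are finitely many vertices, so this one is optimal for all small $P/M\ge0$. Thus $\cH$ agrees with a linear function on the relevant set, and the induction in (b) applies.
\end{proof}

\begin{corollary}\label{cor}
\begin{itemize}
\item[\rm(i)] If $\Pi$ is a cone, then $G$ and $H$ are $C^\infty$ on their whole domains, including at $\tau^*$.
\item[\rm(ii)] Let $\Pi$ be semialgebraic, for instance polyhedral, and satisfy \eqref{A}. If $K\ne b$, then $G$ and $H$ are $C^\infty$ outside finitely many dates. If $K=b$, they are $C^\infty$ on their whole domains for all but finitely many $\beta$.
\end{itemize}
\end{corollary}

\begin{proof}
For a cone, $\bar m=\infty$, and scaling gives $h(m)=h(-1)/|m|$ for $m<0$. For a semialgebraic set, $h$ is semialgebraic by the Tarski--Seidenberg theorem, and so it is $C^\infty$ outside a finite set. If $K\ne b$, then $\rho\circ\Gamma$ is strictly monotone, so it takes each exceptional value at most once. If $K=b$, then $\rho\equiv\beta/\gamma-r$. In each case apply Theorem \ref{thm:reg}(b).
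\end{proof}

Part (i) contains the smoothness statement of \cite{GLXY}, on the correct time interval. As an example for (ii), take one stock with $\mu>0$, and forbid borrowing and short selling, so that $\Pi=[0,1]$. Then $h$ fails to be smooth only where $h=\mu/2$. The boundary $L$ is $C^\infty$. If $K\ne b$, each of $G$ and $H$ has at most one exceptional date, at which $\rho=\mu/2$.

\begin{remark}\label{rem:A}
The nonzero speed in Theorem \ref{thm:reg} holds for all $\beta>0$ if and only if \eqref{A} holds. Indeed, let $\Pi$ be unbounded with $\bar m<\infty$, and take $\beta\ge r+\bar m$. Then $e^{-\beta t}X_t$ is a supermartingale, so $V(x,\tau)\le\psi(y)+xy$ for every $y>0$. Together with Lemma \ref{lem:est}, this gives $V(\cdot,\tau)=\varphi$ for all $\tau>0$. Hence $G\equiv\hx$.
\end{remark}

\section{Conclusions}

For every closed convex constraint with $0\in\Pi$ and $\bar m>0$, the two numbers $\beta_0$ and $\beta_\infty$ determine the form of the exercise region above the strike. In Case III, liquidation above the strike is optimal only within the time $\tau^*$ of the deadline. A bound on leverage also creates a second reason to stop: a manager whose wealth is at most $L(\tau)$ gives up, because the chance of reaching the strike no longer pays for the wait.

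Two regularity questions remain open here. When \eqref{A} fails, we have proved only continuity of the boundaries. For semialgebraic constraints, we have not determined whether smoothness is actually lost at the exceptional dates of Corollary \ref{cor}.

\begin{thebibliography}{99}\small
\bibitem{AK} A. Audrito and T. Kukuljan (2023), Regularity theory for fully nonlinear parabolic obstacle problems, \emph{J. Funct. Anal.} 285; arXiv:2208.14791.
\bibitem{BBRS} G. Barles, J. Burdeau, M. Romano and N. Samsoen (1995), Critical stock price near expiration, \emph{Math. Finance} 5, 77--95.
\bibitem{Car} J. N. Carpenter (2000), Does option compensation increase managerial risk appetite?, \emph{J. Finance} 55, 2311--2331.
\bibitem{CLY} X. Chen, X. Li and F. Yi (2019), Optimal stopping investment with non-smooth utility over an infinite time horizon, \emph{J. Ind. Manag. Optim.}, doi:10.3934/jimo.2018033.
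\bibitem{CK} J. Cvitani\'c and I. Karatzas (1992), Convex duality in constrained portfolio optimization, \emph{Ann. Appl. Probab.} 2, 767--818.
\bibitem{DKQW} M. Dai, S. Kou, S. Qian and X. Wan (2022), Nonconcave utility maximization with portfolio bounds, \emph{Management Sci.}, doi:10.1287/mnsc.2021.4228.
\bibitem{DA} T. De Angelis (2022), Stopping spikes, continuation bays and other features of optimal stopping with finite-time horizon, \emph{Electron. J. Probab.} 27; arXiv:2009.01276.
\bibitem{FiS} A. Figalli and H. Shahgholian (2015), A general class of free boundary problems for fully nonlinear parabolic equations, \emph{Ann. Mat. Pura Appl.} 194; arXiv:1309.0782.
\bibitem{FS} W. H. Fleming and H. M. Soner (2006), \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer.
\bibitem{GLXY} C. Guan, X. Li, Z. Q. Xu and F. Yi (2015), Optimal investment stopping problem with nonsmooth utility in finite horizon, arXiv:1507.00934. Our citations refer to this preprint. See also their paper A stochastic control problem and related free boundaries in finance, \emph{Math. Control Relat. Fields} 7 (2017), 563--584.
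\bibitem{IM} E. Indrei and A. Minne (2016), Regularity of solutions to fully nonlinear elliptic and parabolic free boundary problems, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 33; arXiv:1403.4300.
\bibitem{JLY} X. Jian, X. Li and F. Yi (2014), Optimal investment with stopping in finite horizon, \emph{J. Inequal. Appl.} 2014:432.
\bibitem{KW} I. Karatzas and H. Wang (2000), Utility maximization with discretionary stopping, \emph{SIAM J. Control Optim.} 39, 306--329.
\bibitem{KN} D. Kinderlehrer and L. Nirenberg (1977), Regularity in free boundary problems, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 4, 373--391.
\bibitem{Kru} S. N. Kruzhkov (1967), Nonlinear parabolic equations with two independent variables, \emph{Trudy Moskov. Mat. Obshch.} 16, 329--346.
\bibitem{Kry} N. V. Krylov (1980), \emph{Controlled Diffusion Processes}, Springer.
\bibitem{Lie} G. M. Lieberman (1996), \emph{Second Order Parabolic Differential Equations}, World Scientific.
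\bibitem{MXZ} J. Ma, J. Xing and H. Zheng (2019), Global closed-form approximation of free boundary for optimal investment stopping problems, \emph{SIAM J. Control Optim.} 57; arXiv:1810.09397.
\bibitem{Pham} H. Pham (1998), Optimal stopping of controlled jump diffusion processes: a viscosity solution approach, \emph{J. Math. Systems Estim. Control} 8, 1--27.
\end{thebibliography}

\end{document}
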